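\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The Price of a Single Coefficient Vector in Inference for Individualized Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The individualized minimal clinically important difference of a patient is a linear combination of the coefficients of a threshold. In a regular model, one efficient estimator of the coefficients is efficient for all of their linear combinations. We ask whether this remains true in the nonregular threshold model, and we determine how much is lost when it does not. Under smoothness $\ell$, the minimax error for one combination is of order $n^{-\ell/(2\ell+1)}$ times an $L_q$ norm of the decorrelated covariate, where $q=(2\ell+1)/(\ell+1)$. Let $D$ be the Banach--Mazur distance from this norm to a Euclidean norm. We prove that every estimator of the coefficient vector exceeds the minimax error, for some combination, by a factor of order $D^{2\ell/(2\ell+1)}$. A smoothed score estimator that gives each observation its own bandwidth loses no more than this. For $k$ coefficients the factor is at most of order $k^{\ell/(2\ell+1)^2}$. It has this order for categorical and for rare binary covariates, and it is bounded for Gaussian covariates. The bounds are nonasymptotic and allow a sparse high-dimensional nuisance parameter.
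\end{abstract}

\noindent{\bf Key Words:} Banach--Mazur distance; decorrelated score; minimax lower bound; plug-in property; variable bandwidth.

\section{Introduction}

\subsection{Motivation: One Formula for All Patients}

The individualized minimal clinically important difference (iMCID) is the smallest change in a reported score that a patient with a given profile regards as a benefit. \citet{fdnz} model it as a linear function of the profile, because a linear formula is easy to report and interpret. For the inference on a given patient, or on any other linear combination of the coefficients, they propose a smoothed decorrelated score test. They choose its bandwidth by minimizing the mean squared error of the score.

This bandwidth depends on the combination being tested. Estimates tuned separately for two patients and for the difference between them will therefore not add up, and no coefficient vector will reproduce them. It is natural to ask whether this is only a feature of the tuning rule. Is there one coefficient vector, perhaps obtained by a quite different method, that is as accurate for every combination as an analysis devoted to that combination? If there is none, what does it cost to publish a single formula?

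\subsection{Problem Formulation}

We observe $n$ independent copies of $(X,Y,Z)$, where $X\in\RR$ is the score change, $Y\in\{-1,1\}$ is the answer to the anchor question and $Z\in\RR^d$ is the profile. For known positive weights $w(\pm1)$, the parameter $\beta^*$ minimizes
\[
R(\beta)=w(1)\PP(Y=1,\,X<\beta^TZ)+w(-1)\PP(Y=-1,\,X>\beta^TZ).
\]
No regression model is imposed on $Y$. We are interested in the values $c^T\beta^*$, called contrasts, where $c$ ranges over a given subspace $\cC\subset\RR^d$ of dimension $k\ge1$. The main cases are $\cC=\RR^d$ and the span of a block of coordinates. With $H=\nabla^2R(\beta^*)$, the decorrelation vector of $c$ is $v_c=H^{-1}c$.

Fix $\alpha\in(0,1/4]$ and a class $\cN$ of distributions. The half-length of the shortest valid fixed-length interval centered at an estimator $\wh\theta$, and its best possible value, are
\[
\cL(\wh\theta,c)=\inf\Big\{t:\ \sup_{P\in\cN}\PP_P\big(|\wh\theta-c^T\beta^*|>t\big)\le\alpha\Big\},
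\qquad \cL^*(c)=\inf_{\wh\theta}\cL(\wh\theta,c).
\]
We define the \emph{price of a single coefficient vector} as
\begin{equation}\label{eq:price}
\Pi=\inf_{\wh\beta}\ \sup_{c\in\cC\setminus\{0\}}\ \frac{\cL(c^T\wh\beta,c)}{\cL^*(c)},
\end{equation}
where the infimum is over all estimators. Coverage is required for one contrast at a time, so $\Pi$ involves no correction for multiplicity. It measures only the cost of making the estimates linear in $c$.

\subsection{From One Contrast to All Contrasts}\label{sec:related}

In the binary response model of \citet{manski}, the smoothed maximum score estimator has the optimal rate $n^{-\ell/(2\ell+1)}$ in fixed dimension under smoothness $\ell$ \citep{h92,h93}. \citet{mbr} and \citet{fnz} obtained minimax bounds for the Euclidean error in growing dimension. \citet[Section 5]{fdnz} proved asymptotic normality of a score statistic for one contrast. These results do not say how the optimal error depends on $c$.

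For one linear functional, the general theory is well developed. Over a convex class in a Gaussian model, the minimax error is given by a modulus of continuity and is nearly attained by a linear estimator built for that functional \citep{donoho,ak}. In sparse regression, the dependence on the loading vector is studied by \citet{cg} and \citet{xh}. These works allow a new procedure for each functional.

The closest question to ours is that of \citet{br}, who asked when a rate-optimal estimator of a function can be plugged into many root-$n$ estimable functionals. They showed that this is possible for some classes of functionals and impossible for very large ones. Related work concerns undersmoothing \citep{gm}, the conflict between global and pointwise risks \citep{clz}, and lower bounds for the trade-off between bias and variance \citep{low,dsh}. Our functionals form a finite-dimensional space and share one nonstandard rate. We know of no earlier determination of a quantity like (\ref{eq:price}) in such a problem.

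An informal calculation for kernel estimators shows where the conflict comes from. Let $Z$ indicate one of $d$ equally likely strata. The threshold of one stratum calls for the bandwidth $(d/n)^{1/(2\ell+1)}$, while the average threshold calls for $n^{-1/(2\ell+1)}$. An intermediate bandwidth $tn^{-1/(2\ell+1)}$ loses a factor $(d^{1/(2\ell+1)}/t)^{1/2}$ on the first and $t^\ell$ on the second. The best compromise loses $d^{\ell/(2\ell+1)^2}$. Our task is to find the corresponding quantity for a general design, and to prove that no nonlinear or heavy-tailed estimator can avoid it.

\subsection{Our Contributions}

Put
\[
q=\frac{2\ell+1}{\ell+1},\qquad \rho_n=n^{-\ell/(2\ell+1)},\qquad r(c)=\rho_n\big(\EE|v_c^TZ|^q\big)^{1/q}.
\]
We first show that $\cL^*(c)\asymp r(c)$, as a modulus of continuity calculation would suggest. Since $q<2$, the norm $r$ need not come from a covariance matrix. Its Banach--Mazur distance to Euclidean space is
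\begin{equation}\label{eq:D}
D=\inf\big\{\lambda:\ r\le N\le\lambda r\text{ on }\cC\text{ for some Euclidean norm }N\big\},
\end{equation}
where a Euclidean norm is one induced by an inner product. Our main result is
\[
\Pi\asymp D^{2\ell/(2\ell+1)},
\]
with constants that do not depend on $n$, $d$, $k$ or the distribution of $Z$. Thus one coefficient vector is optimal in order for all contrasts if and only if the decorrelated covariates span a nearly Euclidean subspace of $L_q$. Otherwise the loss persists however large the sample is.

Both bounds rest on one extremal problem, a form of the change of density of \citet{maurey}. Its solution gives the bandwidth of each observation in our estimator, and it also gives the covariance of a least favorable prior. The lower bound integrates by parts against this prior, as in the van Trees inequality \citep{gl}. A coverage guarantee provides no moments, so we obtain the control we need by testing the estimator on random contrasts with stable coefficients. This device is also borrowed from factorization theory \citep{maurey}. The stratified example is a statistical relative of the Mazur map obstruction to Lipschitz extension \citep{jl,naor}.

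\subsection{Paper Structure and Notation}

Section \ref{sec:method} constructs the estimator, Section \ref{sec:theory} states the main results and Section \ref{sec:designs} evaluates the price for several designs. The proofs are in the Supplement.

For $u\in\RR^d$ we write $\|u\|_p=(\EE|u^TZ|^p)^{1/p}$. These are norms of the linear form $u^TZ$, not coordinate norms; in particular $r(c)=\rho_n\|v_c\|_q$. The ordinary Euclidean length is $|u|$. Constants $C,C_0,\dots$, and those hidden in $\asymp$, depend only on $\ell$, $\alpha$, the weights, the kernel and the smoothness bound $A$ of Assumption \ref{a:smooth}. The value of $C$ may change between occurrences. We often use
\begin{equation}\label{eq:exp}
2-q=\frac1{\ell+1},\quad \ell(2-q)=q-1,\quad (2\ell+1)(2-q)=q,\quad \frac1q-\frac12=\frac1{4\ell+2}.
\end{equation}

\section{Methodology}\label{sec:method}

\subsection{Review of the Smoothed Decorrelated Score}

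Let $f_y(x|z)$ be the conditional density of $X$ given $(Y,Z)=(y,z)$, multiplied by $\PP(Y=y|Z=z)$. With $g(x,z)=w(1)f_1(x|z)-w(-1)f_{-1}(x|z)$ and $g'=\partial g/\partial x$,
\begin{equation}\label{eq:grad}
\nabla R(\beta)=\EE[Zg(\beta^TZ,Z)],\qquad \nabla^2R(\beta)=\EE[ZZ^Tg'(\beta^TZ,Z)].
\end{equation}
Let $K$ be a continuously differentiable kernel supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for integers $1\le j<\ell$. Write $K_\delta(t)=K(t/\delta)/\delta$. Up to scaling, the smoothed decorrelated score of \citet{fdnz} is the sample average of
\[
w(Y)Y\,(v_c^TZ)\,K_\delta(X-\beta^TZ).
\]

\subsection{Individualized Bandwidths}

We let the bandwidth depend on the profile of the observation. Take $\delta(z)=\delta_0s(z)^{2-q}$, where $s\ge0$ and $\EE s(Z)^q=1$. By (\ref{eq:exp}), the bias of the score is at most a constant times
\[
\delta_0^\ell\,\EE[\,|v_c^TZ|\,s(Z)^{q-1}]\le\delta_0^\ell\|v_c\|_q,
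\]
and its variance is at most a constant times $(n\delta_0)^{-1}\EE[(v_c^TZ)^2s(Z)^{q-2}]$. For one contrast, the choice $s\propto|v_c^TZ|$ makes the last expectation equal to $\|v_c\|_q^2$. An estimate that is linear in $c$ needs one function $s$ for the whole space $\cV=H^{-1}\cC$.

To choose it, let $\mathcal G$ be the convex hull of $\{vv^T:v\in\cV,\ \|v\|_q=1\}$, a compact set, and define
\begin{equation}\label{eq:T}
T=\max_{\Gamma\in\mathcal G}\big\{\EE(Z^T\Gamma Z)^{q/2}\big\}^{1/q},\qquad s(z)=(z^T\Gamma z)^{1/2}/T,
\end{equation}
where $\Gamma$ in the second formula is a maximizer. Then $T\ge1$ and $\EE s(Z)^q=1$. Lemma \ref{lem:density} below shows that this choice inflates the variance bound of any contrast by at most $T^2$. Bias and variance are then balanced at $\delta_0=(T^2/n)^{1/(2\ell+1)}$.

\subsection{Detailed Implementation}\label{sec:impl}

The procedure uses $\ell$ and a sparsity bound $B$. We split the sample into three folds $\cI_1,\cI_2,\cI_3$ of size $m=\lfloor n/3\rfloor$.

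First, let $\wt\beta$ minimize the empirical version of $R$ on $\cI_1$ among vectors with at most $B$ nonzero entries.

Second, with $\delta=m^{-1/(2\ell+1)}$, compute
\[
\wh H=-\frac1{m\delta^2}\sum_{i\in\cI_2}w(Y_i)Y_iZ_iZ_i^TK'\Big(\frac{X_i-\wt\beta^TZ_i}{\delta}\Big).
\]
Put $\nu=\min\{1/4,(\ell-1)/(2\ell+1)\}$ and $\lambda_n=B^6n^{-\nu}\log n$. Choose a linear map $c\mapsto\wh v_c$ on $\cC$, with values supported on a common set of at most $B$ coordinates, such that
\begin{equation}\label{eq:dantzig}
\{u^T(\wh H\wh v_c-c)\}^2\le\lambda_n^2\,(u^T\wh Hu)(\wh v_c^T\wh H\wh v_c)
\end{equation}
for all $c\in\cC$ and all $u$ with at most $2B$ nonzero entries. When $d\le B$ and $\wh H$ is positive definite, $\wh v_c=\wh H^{-1}c$ is such a map.

Third, let $\|u\|_{q,m}=(m^{-1}\sum_{i\in\cI_3}|u^TZ_i|^q)^{1/q}$. Compute $\wh T$ and $\wh s$ from (\ref{eq:T}), using the empirical distribution of $Z$ on $\cI_3$ and the space $\wh\cV=\{\wh v_c:c\in\cC\}$. Set
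\[
\delta_0=(\wh T^2/m)^{1/(2\ell+1)},\quad \delta_i=\delta_0\wh s(Z_i)^{2-q},\quad
\wh G=\frac1m\sum_{i\in\cI_3:\,\delta_i>0}w(Y_i)Y_iZ_iK_{\delta_i}(X_i-\wt\beta^TZ_i).
\]
The estimator $\wh\beta$ and its error scale $\wh r$ are given by
\begin{equation}\label{eq:est}
c^T\wh\beta=c^T\wt\beta-\wh v_c^T\wh G,\qquad \wh r(c)=\delta_0^\ell\|\wh v_c\|_{q,m},\qquad c\in\cC.
\end{equation}
The first expression is linear in $c$, so such a vector $\wh\beta$ exists. If (\ref{eq:dantzig}) has no solution, or $c\mapsto\|\wh v_c\|_{q,m}$ is not a norm, we set $\wh\beta=0$ and $\wh r=0$.

\begin{remark}
The first two steps were chosen for their short analysis and are not computationally efficient. They enter the proof only through the conclusion of Lemma \ref{lem:pilot}. Any pilot estimators satisfying that conclusion can be used instead.
\end{remark}

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

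The number $A\ge1$ is fixed. The number $B\ge2$ collects all quantities that may grow with $n$, and our constants do not depend on it.

\begin{assumption}\label{a:smooth}
Let $\ell\ge2$ be real and $\ell_0=\lceil\ell\rceil-1$. For all $y$ and $z$, the function $f_y(\cdot|z)$ and its first $\ell_0$ derivatives are bounded by $A$, and
$|f_y^{(\ell_0)}(x|z)-f_y^{(\ell_0)}(x'|z)|\le A|x-x'|^{\ell-\ell_0}$.
\end{assumption}

No smoothness in $z$ is required. Our $\ell$ is the total smoothness, which is written $\ell+\zeta$ in \citet{fdnz}.

\begin{assumption}\label{a:cov}
The matrix $\EE ZZ^T$ is finite and nonsingular, and $\|u\|_p\le B(p/4)^{1/2}\|u\|_2$ for all $u\in\RR^d$ and $p\ge4$.
\end{assumption}

\begin{assumption}\label{a:id}
For all $\beta\in\RR^d$, $R(\beta)-R(\beta^*)\ge B^{-1}\min\{\|\beta-\beta^*\|_2^2,1\}$.
\end{assumption}

\begin{assumption}\label{a:sparse}
We have $\log d\le B$, and a set $J$ of at most $B$ coordinates contains the supports of $\beta^*$ and of all $v_c$, $c\in\cC$.
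\end{assumption}

Assumption \ref{a:cov} is a sub-Gaussian condition whose constant may be large, as it is for rare binary covariates. Assumption \ref{a:id} quantifies the uniqueness of $\beta^*$. Assumption \ref{a:sparse} allows $d\gg n$ with $J$ unknown, and it holds automatically when $d\le B$. We write $\cP(A,B)$ for the set of distributions satisfying Assumptions \ref{a:smooth}--\ref{a:sparse}.

The lower bounds are local to a reference distribution $P_0\in\cP(A,B)$, on which we impose one more condition.

\begin{assumption}\label{a:ref}
Under $P_0$, (a) $f_1(\beta^{*T}z|z)\ge1/A$ for all $z$, and (b) $Z_{J^c}$ has mean zero and is independent of $(X,Y,Z_J)$.
\end{assumption}

Part (a) keeps the noise level at the threshold away from zero. Part (b) ensures that the least favorable distributions remain sparse. When $d\le B$ we take $J=\{1,\dots,d\}$, and (b) is void. Section \ref{sec:example} shows that these assumptions are compatible with every distribution of $Z_J$ that satisfies Assumption \ref{a:cov}, after enlarging $B$.

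\subsection{Theoretical Results}

We begin with the properties of (\ref{eq:T}). The lemma is a finite-dimensional form of classical results of \citet{maurey} and \citet{kwapien}, and we include its short proof.

\begin{lemma}\label{lem:density}
Let $Z$ have finite second moments, and let $\cV$ be a nonzero subspace on which $\|\cdot\|_q$ is a norm, at Banach--Mazur distance $D$ from Euclidean space. For every $v\in\cV$, we have $v^TZ=0$ almost surely on $\{s(Z)=0\}$, and
\begin{equation}\label{eq:foc}
\|v\|_q^2\le\EE\big[(v^TZ)^2s(Z)^{q-2};\ s(Z)>0\big]\le T^2\|v\|_q^2 .
\end{equation}
Moreover, $D\le T\le\sqrt{\pi/2}\,D$.
\end{lemma}

The first theorem gives the accuracy of our estimator. In it, $r$ and $D$ are computed under the distribution that generates the data.

\begin{theorem}\label{thm:upper}
There are constants $C$ and $C_0$ such that the following holds when $n\ge B^{C_0}$. For each $P\in\cP(A,B)$ and each $c\in\cC$, with probability at least $1-\alpha$,
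\[
|c^T\wh\beta-c^T\beta^*|\le C\,\wh r(c)\qquad\text{and}\qquad \wh r(c)\le C\,D^{2\ell/(2\ell+1)}\,r(c).
\]
\end{theorem}

If the procedure is run on the span of a single $c$, then $D=1$ and the error is of order $r(c)$. Rejecting $H_0:c^T\beta^*=t$ when $|c^T\wh\beta-t|>C\wh r(c)$ then gives a test of level $\alpha$. Its power is at least $1-\alpha$ when $|c^T\beta^*-t|>2C^2r(c)$.

For the second theorem, let $r$ and $D$ be computed under $P_0$, and let $r_P$ be the norm computed under $P$. Take $\cN$ to be the set of $P\in\cP(2A,2B)$ that give $(Y,Z)$ the same distribution as $P_0$ and satisfy $r/2\le r_P\le2r$ on $\cC$.

\begin{theorem}\label{thm:main}
There is a constant $C_0$ such that the following holds when $P_0\in\cP(A,B)$ satisfies Assumption \ref{a:ref} and $n\ge B^{C_0}$.
\begin{enumerate}
\item For every $c\in\cC$, $\ \cL^*(c)\asymp r(c)$.
\item The price of a single coefficient vector is $\ \Pi\asymp D^{2\ell/(2\ell+1)}$.
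\end{enumerate}
More precisely, there is a constant $C$ such that for every estimator $\bar\beta$ one can find $c\in\cC$ and $P\in\cN$ with
\begin{equation}\label{eq:lower}
\PP_P\Big(|c^T\bar\beta-c^T\beta^*|>C^{-1}D^{2\ell/(2\ell+1)}\,r(c)\Big)>\frac14 .
\end{equation}
\end{theorem}

The lower bounds apply even to estimators that know $P_0$ and $J$. All members of $\cN$ share the value of $\PP(Y=1)$, so the result covers the weights $w(y)=1/\PP(Y=y)$ used for the iMCID. When $\cC=\RR^d$, the map $c\mapsto v_c$ is only a change of basis. The order of the price then depends on the distribution of $Z$ alone.

\begin{remark}
Individualized bandwidths already matter for one contrast. With a common bandwidth, the mean squared error of the score is asymptotically $\sigma^{*2}/(n\delta)+\delta^{2\ell}\mu^{*2}$ \citep[Section 4]{fdnz}. Here $\sigma^*$ is of order $\|v_c\|_2$, and $|\mu^*|$ can be of order $\|v_c\|_1$. Minimizing this expression then gives an error of order
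\[
\rho_n\|v_c\|_1^{1/(2\ell+1)}\|v_c\|_2^{2\ell/(2\ell+1)}.
\]
By H\"older's inequality this is at least $r(c)$, and the ratio is unbounded. For example, it is of order $\varrho^{-\ell/(2\ell+1)^2}$ if $v_c^TZ=1+\varrho^{-1/q}W$ with $W\sim\text{Bernoulli}(\varrho)$.
\end{remark}

\section{The Price under Specific Designs}\label{sec:designs}

Theorem \ref{thm:main} reduces the statistical question to the computation of $D$. Let $\mathcal K$ be the largest value of $\|v\|_4^4/\|v\|_2^4$ over nonzero $v\in\cV$.

\begin{proposition}\label{prop:designs}
Under the conditions of Theorem \ref{thm:main}, the following hold.
\begin{enumerate}
\item For every design, $\Pi\le C\min\{k,\mathcal K\}^{\ell/(2\ell+1)^2}$.
\item If $Z$ is the indicator vector of $d$ strata with positive probabilities and $\cC=\RR^d$, then $\Pi\asymp d^{\ell/(2\ell+1)^2}$.
\item If $Z$ consists of an intercept and $d-1\ge1$ independent Bernoulli$(\varrho)$ variables with $\varrho\le1/2$, and $\cC=\RR^d$, then $\Pi\asymp\min\{d,1/\varrho\}^{\ell/(2\ell+1)^2}$.
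\end{enumerate}
\end{proposition}

For Gaussian covariates $\mathcal K\le3$, and one formula suffices in any dimension. Site indicators and rare diagnosis codes, which are common in health records, are the worst case up to a constant. With equally likely strata we may take $B$ polynomial in $d$, and hence $d$ equal to a small power of $n$. The price is then a power of $n$, so no estimator of $\beta^*$ has the optimal rate for every contrast. Misspecification of the linear threshold plays no role here: Section \ref{sec:example} shows that the lower bound for strata holds within the binary response model.

\begin{remark}
The worst-case bound in $k$ can be reached without solving (\ref{eq:T}). Let $V_i\in\RR^k$ list the values at $Z_i$ of a basis of $\wh\cV$, and omit zero vectors. Their $\ell_q$ Lewis weights $\omega_i$ solve
\[
\omega_i^{2/q}=V_i^TW^{-1}V_i,\qquad W=\sum_j\omega_j^{1-2/q}V_jV_j^T.
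\]
They sum to $k$ and are computed by a contractive iteration \citep{cp}. By the Cauchy--Schwarz inequality, $|u^TV_i|\le\omega_i^{1/q}(u^TWu)^{1/2}$, which gives $(u^TWu)^{q/2}\le\sum_i|u^TV_i|^q$. Hence the empirical upper bound in (\ref{eq:foc}) holds with $\wh s(Z_i)^q=m\omega_i/k$ and $\wh T=k^{1/(4\ell+2)}$. The proof of Theorem \ref{thm:upper} then gives the error $Ck^{\ell/(2\ell+1)^2}r(c)$, with bandwidths proportional to $\omega_i^{1/(2\ell+1)}$.
\end{remark}

These results concern orders of magnitude and the least favorable contrast. They assume known smoothness, and we have not optimized $C_0$. The exponent is at most $2/25$, so the upper bound is also reassuring in practice: with suitable bandwidths, the loss from one formula grows slowly with the number of coefficients.

\newpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\thesection}{S\arabic{section}}
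\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Proofs of Main Results}

The constant $C_0$ is always chosen last. Since $B\ge2$ and $n\ge B^{C_0}$, any quantity $CB^{C}n^{-a}\log n$ with a fixed $a>0$ is then as small as we require.

Interpolation between $L_q$ and $L_4$, together with Assumption \ref{a:cov}, gives for $u\neq0$
\begin{equation}\label{eq:norms}
\|u\|_q\le\|u\|_2\le(\|u\|_4/\|u\|_2)^{2/(2\ell+1)}\|u\|_q\le B\|u\|_q .
\end{equation}
By Assumption \ref{a:smooth}, $g$ and $g'$ are bounded and $g'$ is Lipschitz in $x$. Thus (\ref{eq:grad}), H\"older's inequality and Assumption \ref{a:id} give
\begin{equation}\label{eq:hess}
\frac2B\|u\|_2^2\le u^THu\le C\|u\|_2^2,\qquad
|u^T\{\nabla^2R(\beta)-H\}u'|\le CB^2\|u\|_2\|u'\|_2\|\beta-\beta^*\|_2 .
\end{equation}
Two auxiliary lemmas are stated and proved in Section \ref{sec:aux}.

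\subsection{Proof of Lemma \ref{lem:density}}

Let $S=(Z^T\Gamma Z)^{1/2}=Ts(Z)$ and $\|v\|_q=1$. For $t>0$ the matrix $(\Gamma+tvv^T)/(1+t)$ lies in $\mathcal G$, so
\[
\EE\,\frac{\{S^2+t(v^TZ)^2\}^{q/2}-S^q}{t}\le\frac{(1+t)^{q/2}-1}{t}\,T^q .
\]
Let $t\downarrow0$ and apply Fatou's lemma. The integrand diverges where $S=0\ne v^TZ$, so this event is null. We also obtain $\EE[S^{q-2}(v^TZ)^2;S>0]\le T^q$, which is the upper bound in (\ref{eq:foc}). The lower bound is H\"older's inequality applied to
$|v^TZ|^q=\{(v^TZ)^2s^{q-2}\}^{q/2}(s^q)^{1-q/2}$. The middle term of (\ref{eq:foc}) is a quadratic form in $v$, and therefore $D\le T$.

Conversely, write
\begin{equation}\label{eq:Gamma}
\Gamma=\sum_j\mu_jv_jv_j^T,\qquad v_j\in\cV,\quad\|v_j\|_q=1,\quad\mu_j>0,\quad\sum_j\mu_j=1,
\end{equation}
a finite sum. Suppose that $\|\cdot\|_q\le N\le\lambda\|\cdot\|_q$ with $N$ Euclidean. Let $\chi=\sum_j\sqrt{\mu_j}\gamma_jv_j$ with independent standard normal $\gamma_j$. For fixed $z$, the variable $\chi^Tz$ is centered normal with variance $z^T\Gamma z$. Hence
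\[
(2/\pi)^{q/2}T^q\le T^q\,\EE|\gamma_1|^q=\EE\|\chi\|_q^q\le\{\EE N(\chi)^2\}^{q/2}=\Big\{\sum_j\mu_jN(v_j)^2\Big\}^{q/2}\le\lambda^q .
\]
Taking the infimum over $\lambda$ finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Condition on the first two folds and assume the conclusion of Lemma \ref{lem:pilot}, which fails with probability at most $\alpha/3$. By (\ref{eq:norms}), $\|\wh v_c-v_c\|_q\le\|v_c\|_q/2$ for all $c\in\cC$. In particular, $\wh\cV$ has dimension $k$, and $k\le B$ by Assumption \ref{a:sparse}.

We first compare the empirical and population norms. Take a basis $e_1,\dots,e_k$ of $\wh\cV$ that is orthonormal for $\|\cdot\|_2$, and let $V_i=(e_l^TZ_i)_{l\le k}$. Then $\EE|V_i|^4\le k^2B^4\le B^6$. On $[-|V_i|,|V_i|]$ the function $|t|^q$ has Lipschitz constant $q|V_i|^{q-1}$. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give, with independent random signs $\sigma_i$,
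\[
\EE\sup_{v\in\wh\cV,\,\|v\|_2\le1}\big|\|v\|_{q,m}^q-\|v\|_q^q\big|
\le\frac Cm\,\EE\Big|\sum_{i\in\cI_3}\sigma_i|V_i|^{q-1}V_i\Big|\le\frac{CB^3}{\sqrt m}.
\]
If $\|v\|_2=1$, then $\|v\|_q^q\ge B^{-2}$. By Markov's inequality, with probability at least $1-\alpha/3$ the two norms are within a factor 2 on $\wh\cV$. On this event,
\begin{equation}\label{eq:compare}
\tfrac14\|v_c\|_q\le\|\wh v_c\|_{q,m}\le3\|v_c\|_q\qquad\text{for all }c\in\cC .
\end{equation}
Lemma \ref{lem:density} for the empirical distribution now gives $1\le\wh T\le12\sqrt{\pi/2}\,D$. Consequently
\[
r(c)/4\le\wh r(c)\le CD^{2\ell/(2\ell+1)}r(c).
\]

Fix $c$ and write $v=v_c$, $\wh v=\wh v_c$ and $\Delta=\wt\beta-\beta^*$. With $\bar G=m^{-1}\sum_{i\in\cI_3}Z_ig(\wt\beta^TZ_i,Z_i)$,
\[
c^T(\wh\beta-\beta^*)=\underbrace{c^T\Delta-\wh v^T\nabla R(\wt\beta)}_{I_1}
-\underbrace{\wh v^T\{\bar G-\nabla R(\wt\beta)\}}_{I_2}
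-\underbrace{\wh v^T(\wh G-\bar G)}_{I_3}.
\]
We have $I_1=(v-\wh v)^TH\Delta-\wh v^T\{\nabla R(\wt\beta)-H\Delta\}$ and $\nabla R(\beta^*)=0$. So (\ref{eq:norms}), (\ref{eq:hess}) and Lemma \ref{lem:pilot} give
\[
|I_1|\le C(\eta_1\eta_2+B^2\eta_1^2)\|v\|_2\le Cr(c).
\]
The term $I_2$ has mean zero and standard deviation at most $C\|\wh v\|_2/\sqrt m\le CB\|v\|_q/\sqrt m\le r(c)$.

For $I_3$, condition also on the covariates in $\cI_3$. Observations with $\delta_i=0$ have $\wh v^TZ_i=0$ by Lemma \ref{lem:density}, and they contribute nothing. For the others, Taylor's theorem shows that $w(Y_i)Y_iK_{\delta_i}(X_i-\wt\beta^TZ_i)$ has mean within $C\delta_i^\ell$ of $g(\wt\beta^TZ_i,Z_i)$. Its second moment is at most $C/\delta_i$. Both bounds hold for every $\delta_i>0$. By (\ref{eq:exp}), H\"older's inequality and (\ref{eq:foc}),
\begin{align*}
|\EE I_3|&\le\frac{C\delta_0^\ell}m\sum_i|\wh v^TZ_i|\,\wh s(Z_i)^{q-1}\le C\wh r(c),\\
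\operatorname{Var}(I_3)&\le\frac C{m^2\delta_0}\sum_i(\wh v^TZ_i)^2\wh s(Z_i)^{q-2}\le\frac{C\wh T^2}{m\delta_0}\|\wh v\|_{q,m}^2=C\wh r(c)^2 .
\end{align*}
Chebyshev's inequality, applied to $I_2$ and $I_3$ with failure probability $\alpha/6$ each, proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Every $P\in\cN$ has $r_P\le2r$ and Banach--Mazur distance at most $4D$. Apply Theorem \ref{thm:upper} with $(2A,2B)$, first to the span of $c$ and then to $\cC$. This gives
\[
\cL^*(c)\le Cr(c),\qquad \cL(c^T\wh\beta,c)\le CD^{2\ell/(2\ell+1)}r(c).
\]
It remains to prove $\cL^*(c)\ge r(c)/C$ and (\ref{eq:lower}). From now on $H$, $v_c$ and $\cV$ refer to $P_0$. We write $\beta_0$ and $\beta_P$ for the parameters of $P_0$ and $P$.

\medskip\noindent{\bf The perturbations.}
Take $T$, $s$, $\mu_j$ and $v_j$ from (\ref{eq:T}) and (\ref{eq:Gamma}). Let
\[
F(z)=\sup\{|v^Tz|:v\in\cV,\ \|v\|_q\le1\},\quad M=B^{5(\ell+1)},\quad G=\{z:s(z)\ge1/2,\ F(z)\le M\}.
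\]
Then $s\le F$. Expanding in an orthonormal basis and using (\ref{eq:norms}) gives $\EE F^2\le B^2k\le B^3$. Hence $\EE[s^q;F>M]\le B^3M^{q-2}=B^{-2}$, and
\begin{equation}\label{eq:mass}
\EE[s^q\one_G]\ge1-2^{-q}-B^{-2}\ge1/4 .
\end{equation}
For a small constant $\epsilon\in(0,1)$, put
\[
h_0=(\epsilon^2T^2/n)^{1/(2\ell+1)},\qquad \tau=\kappa w(1)h_0^\ell=\kappa w(1)(\epsilon T)^{2\ell/(2\ell+1)}\rho_n,
\]
where $\kappa$ is the constant in Lemma \ref{lem:perturb}. The constants $C$ in the rest of the argument do not depend on $\epsilon$, but $C_0$ does.

Let $h=h_0s^{2-q}$ on $G$ and $h=h_0$ elsewhere. Let $b$ be any function of $z_J$ that vanishes outside $G$ and satisfies $|b|\le1$. By Lemma \ref{lem:density} and (\ref{eq:norms}), $T\le2B$, so $h\le2B^6n^{-1/(2\ell+1)}$. Lemma \ref{lem:perturb} therefore provides a distribution $P\in\cN$. Since $2\ell-1>\ell$, for large $C_0$ it satisfies
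\begin{equation}\label{eq:shift}
\big|c^T(\beta_P-\beta_0)-\tau\,\EE[(v_c^TZ)\,s^{q-1}b]\big|\le\epsilon\tau\|v_c\|_q,\qquad c\in\cC .
\end{equation}

\medskip\noindent{\bf One contrast.}
Scale $c$ so that $\|v_c\|_q=1$, and carry out this construction with the span of $v_c$ in place of $\cV$. Then $T=1$ and $s(z)=|v_c^Tz|$. Take $b(z)=\operatorname{sign}(v_c^Tz)\one_G(z)$. By (\ref{eq:mass}) and (\ref{eq:shift}), $c^T(\beta_P-\beta_0)>\tau/5$ when $\epsilon<1/20$. The chi-square divergence of $P$ from $P_0$ is at most
\[
C\EE[h^{2\ell+1}\one_G]\le Ch_0^{2\ell+1}=C\epsilon^2/n .
\]
For small $\epsilon$, the total variation distance between the two samples is thus less than $1/2$. Under one of the two distributions, any estimator must then miss by more than $\tau/10$ with probability greater than $1/4$. This proves part 1. It also proves (\ref{eq:lower}) whenever $T$ is bounded by a constant.

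\medskip\noindent{\bf All contrasts.}
Return to the full space $\cV$, with a new small constant $\epsilon$. By the last remark we may assume $T\ge1/\epsilon$. For a standard normal vector $\gamma=(\gamma_j)$, define
\[
\xi=\frac1T\sum_j\sqrt{\mu_j}\,\gamma_jv_j,\qquad u_\gamma(z)=\frac{\xi^Tz}{s(z)}\quad(z\in G),\qquad b_\gamma=\one_G\tanh(u_\gamma).
\]
For each $z\in G$, the variable $u_\gamma(z)$ is standard normal. Also $\EE\|\xi\|_q^q=\EE|\gamma_1|^q\le1$. Let $P_\gamma$ be the distribution built from $b_\gamma$, and put $\Theta_\gamma=\EE_Z[Zs^{q-1}b_\gamma]$. H\"older's inequality gives
\begin{equation}\label{eq:Theta}
|v^T\Theta_\gamma|\le\|v\|_q .
\end{equation}

Suppose that some estimator $\bar\beta$ satisfies
\begin{equation}\label{eq:contra}
\PP_{P_\gamma}\big(|c^T(\bar\beta-\beta_{P_\gamma})|>\epsilon\tau\|v_c\|_q\big)\le1/4\qquad\text{for all }\gamma\text{ and all }c\in\cC .
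\end{equation}
We derive a contradiction for small $\epsilon$. Since $T\ge D$, this proves (\ref{eq:lower}).

Put $\bar\Theta=H(\bar\beta-\beta_0)/\tau$ and $\Delta=\bar\Theta-\Theta_\gamma$. Draw $\gamma$ first and then the data from $P_\gamma$. Let $\zeta$ be any random element of $\cV$ that is independent of the data given $\gamma$. By (\ref{eq:shift}) and (\ref{eq:contra}),
\begin{equation}\label{eq:probe}
\PP\big(|\zeta^T\Delta|\le2\epsilon\|\zeta\|_q\big)\ge3/4 .
\end{equation}
We use (\ref{eq:probe}) for three choices of $\zeta$.

\medskip\noindent{\it Step 1: the estimator is aligned with $\xi$.}
We have $\xi^T\Theta_\gamma=\int u_\gamma\tanh(u_\gamma)\,dQ$, where $Q$ has density $s^q\one_G$ with respect to the law of $Z$. Its total mass is at least $1/4$. For each $z\in G$, $\PP(|u_\gamma(z)|\le1/200)\le1/200$. By Markov's inequality, with probability at least $0.99$ the set $\{|u_\gamma|>1/200\}$ carries at least half of the mass of $Q$. On this event,
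\[
\xi^T\Theta_\gamma\ge2a_0,\qquad\text{where }a_0=\tanh(1/200)/3200 .
\]
Moreover $\|\xi\|_q\le100$ with probability at least $0.99$. Taking $\zeta=\xi$ in (\ref{eq:probe}) and $\epsilon\le a_0/200$, we obtain
\begin{equation}\label{eq:step1}
\PP(\xi^T\bar\Theta\ge a_0)\ge0.73 .
\end{equation}

\medskip\noindent{\it Step 2: the estimator is not large in the directions $v_j$.}
Let $\zeta_1$ be a copy of $\xi$. Let $\zeta_2=\sum_j\mu_j^{3/4}\theta_jv_j$, where the $\theta_j$ are independent symmetric stable variables with characteristic function $\exp(-|t|^{4/3})$. Both are drawn independently of $\gamma$ and the data. Given $\Delta$, the variables $\zeta_1^T\Delta$ and $\zeta_2^T\Delta$ are normal and stable, with respective scales
\[
S_1=\frac1T\Big\{\sum_j\mu_j(v_j^T\Delta)^2\Big\}^{1/2},\qquad S_2=\Big\{\sum_j\mu_j|v_j^T\Delta|^{4/3}\Big\}^{3/4}.
\]

We need a tail bound for $\|\zeta_2\|_q$ that does not depend on the dimension. The stable tail bound gives $\PP(\mu_j^{3/4}|\theta_j|>t)\le C\mu_jt^{-4/3}$. Let $\theta'_j$ equal $\mu_j^{3/4}\theta_j$ when this has absolute value at most $L$, and zero otherwise. Some term is changed with probability at most $CL^{-4/3}$. For random signs $\sigma_j$ and real $a_j$, we have $\EE|\sum_j\sigma_ja_j|^q\le(\sum_ja_j^2)^{q/2}\le\sum_j|a_j|^q$. Since the $\theta'_j$ are symmetric and $q\ge5/3$,
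\[
\EE\Big\|\sum_j\theta'_jv_j\Big\|_q^q\le\sum_j\EE|\theta'_j|^q\le C\int_0^Lt^{q-1-4/3}dt\le CL^{q-4/3}.
\]
It follows that $\PP(\|\zeta_2\|_q>L)\le CL^{-4/3}$.

We can therefore fix a constant $L$ such that, for $i=1,2$, each of the events $\{\|\zeta_i\|_q>L\}$ and $\{|\zeta_i^T\Delta|<S_i/L\}$ has probability at most $0.01$. Then (\ref{eq:probe}) gives $\PP(S_i\le2L^2\epsilon)\ge0.73$ for each $i$.

Put $x_j=v_j^T\bar\Theta$. By (\ref{eq:Theta}), $|x_j|\le|v_j^T\Delta|+1$. Since $1/T\le\epsilon$, the event
\[
\cE=\Big\{\frac1T\Big(\sum_j\mu_jx_j^2\Big)^{1/2}\le(2L^2+1)\epsilon,\quad\Big(\sum_j\mu_j|x_j|^{4/3}\Big)^{3/4}\le2L^2+1\Big\}
\]
has probability at least $0.46$. This event is determined by the data alone. So is the vector $y$ with entries $y_j=\one_{\cE}\sqrt{\mu_j}\,x_j/T$. We have $\gamma^Ty=\one_{\cE}\,\xi^T\bar\Theta$, and (\ref{eq:step1}) yields
\begin{equation}\label{eq:step2}
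|y|\le C\epsilon,\qquad\PP(\gamma^Ty\ge a_0)\ge0.19 .
\end{equation}

\medskip\noindent{\it Step 3: no function of the data satisfies (\ref{eq:step2}).}
Let $p_\gamma$ be the likelihood ratio of the sample under $P_\gamma$ with respect to $P_0$. For fixed data it is positive, smooth and bounded in $\gamma$, with bounded gradient. Gaussian integration by parts in $\gamma$, followed by integration over the data, gives
\begin{equation}\label{eq:stein}
\EE[\gamma^Ty\,\tanh(\gamma^Ty)]=\EE[\,|y|^2\tanh'(\gamma^Ty)]+\EE[\tanh(\gamma^Ty)\,y^T\nabla_\gamma\log p_\gamma].
\end{equation}
Write $\partial\log p_\gamma/\partial\gamma_j=\sqrt{\mu_j}\,\Lambda_j$. Given $\gamma$, the variable $\Lambda_j=\sum_{i\le n}\lambda_{ij}$ is a sum of independent centered scores. By (\ref{eq:bump}) and Lemma \ref{lem:perturb},
\[
|\lambda_{ij}|\le C\,\one_G(Z_i)\,h(Z_i)^\ell\,\frac{|v_j^TZ_i|}{Ts(Z_i)}\,\one\{|X_i-\beta_0^TZ_i|\le h(Z_i)\}.
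\]
On $G$ we have $s^{q-2}\le2$ and $|v_j^Tz|\le M$, so $|\lambda_{ij}|\le CMh_0^\ell$. By (\ref{eq:exp}) and (\ref{eq:foc}),
\[
\EE(\lambda_{ij}^2\mid\gamma)\le Ch_0^{2\ell+1}T^{-2}\,\EE[\one_Gs^{q-2}(v_j^TZ)^2]\le Ch_0^{2\ell+1}.
\]
For large $C_0$ we have $nh_0\ge M^2$, and hence
\[
\EE\Lambda_j^4\le C(nh_0^{2\ell+1})^2\Big(1+\frac{M^2}{nh_0}\Big)\le C(\epsilon T)^4 .
\]
H\"older's inequality with exponents $4/3$ and $4$, and the definition of $\cE$, now give
\[
\EE|y^T\nabla_\gamma\log p_\gamma|=\frac1T\,\EE\Big|\one_{\cE}\sum_j\mu_jx_j\Lambda_j\Big|\le\frac CT\Big(\sum_j\mu_j\EE\Lambda_j^4\Big)^{1/4}\le C\epsilon .
\]
The right side of (\ref{eq:stein}) is therefore at most $C\epsilon$. Since $t\tanh t\ge0$, (\ref{eq:step2}) shows that the left side is at least $0.19\,a_0\tanh a_0$. This is a contradiction for small $\epsilon$. \qed

\subsection{Proof of Proposition \ref{prop:designs}}

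By \citet{lewis}, every $k$-dimensional subspace of $L_q$ is within Banach--Mazur distance $k^{|1/q-1/2|}$ of Euclidean space. Thus $D\le k^{1/(4\ell+2)}$. By (\ref{eq:norms}), also $D\le\mathcal K^{1/(4\ell+2)}$. Theorem \ref{thm:main} gives part 1.

For part 2, let $\varrho_j$ be the probability of stratum $j$ and $e_j$ the $j$th coordinate vector. The matrix $\Gamma=d^{-1}\sum_j\varrho_j^{-2/q}e_je_j^T$ belongs to $\mathcal G$, and $\EE(Z^T\Gamma Z)^{q/2}=d^{1-q/2}$. Hence $T\ge d^{1/(4\ell+2)}$. Lemma \ref{lem:density} and part 1 give the claim.

For part 3, write a linear form as $a_1+W$ with $W=\sum_{j\ge2}a_j(Z_j-\varrho)$. Then
\[
\EE W^4\le3(\EE W^2)^2+\varrho\sum_{j\ge2}a_j^4\le(3+4/\varrho)(\EE W^2)^2 .
\]
So $\mathcal K\le C/\varrho$, and part 1 gives the upper bound. For the lower bound, take $l=\min\{d-1,\lfloor1/\varrho\rfloor\}$ and $\Gamma=l^{-1}\varrho^{-2/q}\sum_{j=2}^{l+1}e_je_j^T\in\mathcal G$. Since $l\varrho\le1$,
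\[
T^q\ge l^{-q/2}\varrho^{-1}\{1-(1-\varrho)^l\}\ge l^{1-q/2}/2 .
\]
Lemma \ref{lem:density} and Theorem \ref{thm:main} finish the proof. \qed

\subsection{Proofs of additional technical lemmas}\label{sec:aux}

\begin{lemma}\label{lem:pilot}
Let $P\in\cP(A,B)$ and $n\ge B^{C_0}$. There are nonrandom $\eta_1,\eta_2$ with $B\eta_2\le1/2$ and $B^3\eta_1(\eta_1+\eta_2)\le\rho_n$ such that, with probability at least $1-\alpha/3$, (\ref{eq:dantzig}) has a solution and
\[
\|\wt\beta-\beta^*\|_2\le\eta_1,\qquad\|\wh v_c-v_c\|_2\le\eta_2\|v_c\|_2\quad\text{for all }c\in\cC .
\]
\end{lemma}

\begin{proof}
For a fixed support of size at most $B$, the halfspaces $\{x<\beta^Tz\}$ form a class of VC dimension at most $B+1$, and so do the halfspaces $\{x>\beta^Tz\}$. The expected uniform deviation of the empirical risk on that support is therefore at most $C\sqrt{B/m}$. There are at most $e^{CB^2}$ supports. By the bounded differences inequality and a union bound, with probability at least $1-\alpha/6$ the deviation is at most $CB/\sqrt m$ on all of them. Assumption \ref{a:id} gives $\|\wt\beta-\beta^*\|_2\le\eta_1:=CBn^{-1/4}$.

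Condition on such a $\wt\beta$, and let $\|u\|_2=\|u'\|_2=1$. Integration by parts gives
\[
\EE\wh H=\EE\Big[ZZ^T\int K(t)g'(\wt\beta^TZ+\delta t,Z)dt\Big],
\]
so $|u^T(\EE\wh H-H)u'|\le C\delta^{\ell-1}+CB^2\eta_1$. By Assumptions \ref{a:smooth} and \ref{a:cov}, each term averaged in $u^T\wh Hu'$ has $p$th absolute moment at most $p!\,\delta\,(CB^2\delta^{-2})^p$ for integers $p\ge2$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
\[
|u^T(\wh H-\EE\wh H)u'|\le CB^2\Big(\sqrt{\frac x{m\delta^3}}+\frac x{m\delta^2}\Big).
\]
Apply this with $x=CB^2$ to all pairs from a $\|\cdot\|_2$-orthonormal basis of each coordinate subspace of dimension at most $3B$. Each deviation is at most $CB^4\delta^{\ell-1}$. With probability at least $1-\alpha/6$, we obtain
\begin{equation}\label{eq:Hhat}
|u^T(\wh H-H)u'|\le CB^5n^{-\nu}\|u\|_2\|u'\|_2
\end{equation}
whenever the supports of $u$ and $u'$ together have at most $3B$ elements.

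By (\ref{eq:hess}) and (\ref{eq:Hhat}), $\|u\|_2^2/B\le u^T\wh Hu\le C\|u\|_2^2$ for such $u$. Since $c=Hv_c$, the map $c\mapsto v_c$ satisfies (\ref{eq:dantzig}). For any solution $\wh v$, take $u=\wh v_c-v_c$. Then
\[
\frac2B\|u\|_2^2\le u^THu=u^T(H-\wh H)\wh v_c+u^T(\wh H\wh v_c-c)\le C\lambda_n\|u\|_2(\|u\|_2+\|v_c\|_2).
\]
Hence $\|u\|_2\le\eta_2\|v_c\|_2$ with $\eta_2=CB\lambda_n$. The required bounds on $\eta_1$ and $\eta_2$ hold for large $C_0$, because $1/4+\nu>\ell/(2\ell+1)$ when $\ell\ge2$.
\end{proof}

For the next lemma, fix a smooth function $\phi$ supported on $[-1,1]$ with $\phi(0)=1$ and $\int\phi=0$. Fix $\kappa>0$ so small that $\kappa\phi$ obeys the bounds of Assumption \ref{a:smooth}.

\begin{lemma}\label{lem:perturb}
Let $P_0\in\cP(A,B)$ satisfy Assumption \ref{a:ref}. Let $b$ and $h$ be measurable functions of $z_J$ with $|b|\le1$ and $0<h\le\bar h$. Define $P$ by keeping $f_{-1}$ and the law of $Z$, and replacing $f_1$ with
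\begin{equation}\label{eq:bump}
f_1(x|z)-\kappa\,b(z)\,h(z)^\ell\,\phi\Big(\frac{x-\beta_0^Tz}{h(z)}\Big).
\end{equation}
There is a constant $C_1$ such that the following holds when $\bar h\le B^{-C_1}$. Both $f_1$ and (\ref{eq:bump}) are at least $1/(2A)$ for $|x-\beta_0^Tz|\le\bar h$, the distribution $P$ belongs to $\cN$, and
\[
\big|c^T(\beta_P-\beta_0)-\kappa w(1)\EE[(v_c^TZ)\,b\,h^\ell]\big|\le CB^5\bar h^{2\ell-1}\|v_c\|_q,\qquad c\in\cC .
\]
\end{lemma}

\begin{proof}
The lower bounds on the densities follow from Assumption \ref{a:ref}(a) and $|f_1'|\le A$. Since $\int\phi=0$, $P$ is a probability distribution with the same law of $(Y,Z)$ as $P_0$. Scaling shows that it satisfies Assumption \ref{a:smooth} with $2A$.

Apart from sparsity, the remaining claims are invariant under linear changes of $Z$. Until the last paragraph we may thus assume $\EE ZZ^T=I$, so that $\|u\|_2=|u|$. Let $R$ and $R_P$ be the risks under $P_0$ and $P$. Put $\Psi=R_P-R$ and $\vartheta=\kappa w(1)\EE[Zbh^\ell]$. Then
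\[
|\Psi|\le C\bar h^{\ell+1},\qquad\nabla\Psi(\beta_0)=-\vartheta,\qquad|\vartheta|\le C\bar h^\ell,\qquad\|\nabla^2\Psi\|_{\rm op}\le C\bar h^{\ell-1}.
\]
By (\ref{eq:hess}), there is a radius $r_0=B^{-C}\le1$ such that $\nabla^2R_P\succeq I/B$ on the ball $|\beta-\beta_0|\le r_0$, once $C_1$ is large. For $|\beta-\beta_0|\ge r_0$ and large $C_1$, Assumption \ref{a:id} gives
\begin{equation}\label{eq:far}
R_P(\beta)-R_P(\beta_0)\ge\frac3{4B}\min\{|\beta-\beta_0|^2,1\}.
\end{equation}
So $R_P$ has a unique minimizer $\beta_P$, which lies inside the ball and satisfies $|\beta_P-\beta_0|\le B|\vartheta|\le r_0/10$. Assumption \ref{a:id} holds for $P$ with $2B$. Inside the ball this follows from strong convexity. Outside it follows from (\ref{eq:far}) and $|\beta-\beta_P|\le1.1|\beta-\beta_0|$.

On the segment from $\beta_0$ to $\beta_P$, we have $\|\nabla^2R_P-H\|_{\rm op}\le CB^3\bar h^{\ell-1}$. Since $\nabla R_P(\beta_P)-\nabla R_P(\beta_0)=\vartheta$,
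\[
|H(\beta_P-\beta_0)-\vartheta|\le CB^4\bar h^{2\ell-1}.
\]
Multiplying by $v_c$ and using (\ref{eq:norms}) proves the stated expansion. With $H_P=\nabla^2R_P(\beta_P)$, we also get
\[
\|H_P^{-1}c-v_c\|_q\le|H_P^{-1}(H-H_P)v_c|\le CB^5\bar h^{\ell-1}\|v_c\|_q\le\|v_c\|_q/2 .
\]
Hence $r/2\le r_P\le2r$.

Finally, return to the original coordinates. Under $P$, the function $g$ depends on $z$ only through $z_J$. By Assumption \ref{a:ref}(b) and (\ref{eq:grad}), at any vector supported on $J$ the gradient of $R_P$ vanishes on $J^c$ and the Hessian is block diagonal. By (\ref{eq:far}), the minimizer of $R_P$ among such vectors lies inside the ball. It is a stationary point of $R_P$, so it equals $\beta_P$. Both $H$ and $H_P$ are thus block diagonal, and $H_P^{-1}c=H_P^{-1}Hv_c$ is supported on $J$. This verifies Assumption \ref{a:sparse}, so $P\in\cN$.
\end{proof}

\section{More Details on the Assumptions}\label{sec:example}

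Let $Z$ satisfy Assumption \ref{a:cov}, with $\log d\le B$. Let $J$ have at most $B$ elements, and let $Z_{J^c}$ be centered and independent of $Z_J$. Take $\beta_0$ and all $c\in\cC$ to be supported on $J$. Set $w\equiv2$ and
\[
X=\beta_0^TZ+Y+\varepsilon,
\]
where $Y$ is uniform on $\{-1,1\}$, $\varepsilon$ is standard normal, and $Y,\varepsilon,Z$ are independent. With $\varphi$ the standard normal density and $t=x-\beta_0^Tz$, we have $g(x,z)=\varphi(t-1)-\varphi(t+1)$. The Hessian $H$ is a multiple of $\EE ZZ^T$. Assumptions \ref{a:smooth}, \ref{a:sparse} and \ref{a:ref} hold with $A$ depending only on $\ell$. For $u=\beta-\beta_0$, the Paley--Zygmund inequality gives $\PP(|u^TZ|\ge\|u\|_2/2)\ge9/(16B^4)$. Therefore
\[
R(\beta)-R(\beta_0)\ge C^{-1}\EE\min\{(u^TZ)^2,1\}\ge(CB^4)^{-1}\min\{\|u\|_2^2,1\}.
\]
All assumptions thus hold with $CB^4$ in place of $B$. For $d$ equally likely strata, Assumption \ref{a:cov} holds with constant $\sqrt d$, so the final value of $B$ is polynomial in $d$.

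In this example, the perturbation (\ref{eq:bump}) changes $g$ only for $|t|\le\bar h$, where its derivative remains positive. Each perturbed function $g(\cdot,z)$ therefore changes sign exactly once. When $Z$ indicates a stratum, the risk is minimized separately in each stratum, so the change occurs at $\beta_P^Tz$. Thus $\PP(Y=1|X,Z)-1/2$ has the sign of $X-\beta_P^TZ$, which is the median restriction of \citet{manski}. The lower bound in part 2 of Proposition \ref{prop:designs} consequently holds within that model.

\begin{thebibliography}{99}\small
\bibitem[Armstrong and Koles\'ar(2018)]{ak} Armstrong, T. B. and Koles\'ar, M. (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\bibitem[Bickel and Ritov(2003)]{br} Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31, 1033--1053.
\bibitem[Cai and Guo(2017)]{cg} Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45, 615--646.
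\bibitem[Cai et al.(2007)]{clz} Cai, T. T., Low, M. G. and Zhao, L. H. (2007). Trade-offs between global and local risks in nonparametric function estimation. \emph{Bernoulli} 13, 1--19.
\bibitem[Cohen and Peng(2015)]{cp} Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. \emph{Proc. 47th ACM Symposium on Theory of Computing}, 183--192.
\bibitem[Derumigny and Schmidt-Hieber(2023)]{dsh} Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51, 1510--1533.
\bibitem[Donoho(1994)]{donoho} Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\bibitem[Feng et al.(2021)]{fdnz} Feng, H., Duan, J., Ning, Y. and Zhao, J. (2021). Test of significance for high-dimensional thresholds with application to individualized minimal clinically important difference. arXiv:2108.04306.
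\bibitem[Feng et al.(2022)]{fnz} Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. \emph{Ann. Statist.} 50, 2284--2305.
\bibitem[Gill and Levit(1995)]{gl} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\bibitem[Goldstein and Messer(1992)]{gm} Goldstein, L. and Messer, K. (1992). Optimal plug-in estimators for nonparametric functional estimation. \emph{Ann. Statist.} 20, 1306--1328.
\bibitem[Horowitz(1992)]{h92} Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. \emph{Econometrica} 60, 505--531.
\bibitem[Horowitz(1993)]{h93} Horowitz, J. L. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. \emph{Econometric Theory} 9, 1--18.
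\bibitem[Johnson and Lindenstrauss(1984)]{jl} Johnson, W. B. and Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemp. Math.} 26, 189--206.
\bibitem[Kwapie\'n(1972)]{kwapien} Kwapie\'n, S. (1972). Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients. \emph{Studia Math.} 44, 583--595.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Lewis(1978)]{lewis} Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. \emph{Studia Math.} 63, 207--212.
\bibitem[Low(1995)]{low} Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. \emph{Ann. Statist.} 23, 824--835.
\bibitem[Manski(1985)]{manski} Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{J. Econometrics} 27, 313--333.
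\bibitem[Maurey(1974)]{maurey} Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11.
\bibitem[Mukherjee et al.(2021)]{mbr} Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Ann. Statist.} 49, 3324--3357.
\bibitem[Naor(2001)]{naor} Naor, A. (2001). A phase transition phenomenon between the isometric and isomorphic extension problems for H\"older functions between $L_p$ spaces. \emph{Mathematika} 48, 253--271.
\bibitem[Xie and Huang(2026)]{xh} Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\end{thebibliography}

\end{document}
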